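\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\eps{\varepsilon}
\def\tr{\mathrm{Tr}}
\def\id{\mathbf{1}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cW{\mathcal{W}}
\def\sG{\mathsf{G}}
\def\sZ{\mathsf{Z}}

\begin{document}

\title{A Subharmonic Converse for Quantum Channel Coding\\ and the PPT-Assisted Dispersion of the Depolarizing Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the minimax converse of Renes for quantum codes assisted by positive partial transpose (PPT) operations.
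The new bound holds for every finite-dimensional channel, allows the code to be adaptive, and contains the minimax bound as a special case.
It is formulated with a plurisubharmonic envelope on the linear maps of a single channel use.
For the depolarizing channel, symmetry leads to an obstacle problem in the plane, and we construct PPT-assisted codes that meet the resulting bound.
In every dimension $d$, for noise $0<p<1-1/d$ and fixed error $0<\eps<1$, this determines the logarithm of the optimal code size at blocklength $n$ to within $O(n^{1/3}\log^6 n)$.
In particular we obtain the exact second-order coding rate, around a capacity that lies strictly below the Rains bound.
Both coefficients are given by the obstacle problem rather than in closed form, and we do not claim tightness for other channels.
\end{abstract}

\section{Introduction}

Capacity describes a channel only in the limit of infinitely many uses.
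A quantum device handles a limited number of systems coherently, so one also wants to know how large a code can be at blocklength $n$ and error $\eps$.
For classical channels the minimax converse of Polyanskiy, Poor, and Verd\'u~\cite{ppv} answers this question accurately.
It yields both the capacity and the correction of order $\sqrt n$, whose size is set by the channel dispersion.

Renes~\cite{renes} proved a quantum minimax converse for codes assisted by positive partial transpose (PPT) operations; see also Tomamichel, Berta, and Renes~\cite{tbr}.
It compares the actual channel with PPT channels, and it was evaluated for qubit dephasing, erasure, and depolarization.
In the first two cases it is tight to second order~\cite{tbr}.
In the third it gives the bound of the binary symmetric channel, and whether this can be achieved was left open.
At a fixed blocklength the optimal fidelity is a semidefinite program, due to Rains~\cite{rains} for distillation and to Leung and Matthews~\cite{lm} for channels, and Wang, Fang, and Duan~\cite{wfd} derived tighter one-shot bounds from it.
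For depolarization these become linear programs~\cite{rains,wfd,fwtd}, but their size grows with $n$ and they do not by themselves reveal the asymptotics.

Recently Lami~\cite{lami} used a converse based on analytic interpolation to show that PPT distillation can fall short of the regularized Rains bound.
Barber and Pirandola~\cite{bp} then proved that it falls short for every mixed entangled isotropic state.
The minimax bound for depolarization is therefore loose already at order $n$, and its term of order $\sqrt n$ says nothing about the true dispersion.
To our knowledge, no second-order rate has been determined for a channel whose PPT-assisted capacity is below the regularized Rains bound.

In this paper we extend the minimax converse by comparing the channel with arbitrary complex linear maps.
The fidelity of a code is a polynomial in the map that is substituted for the channel, so its logarithm is plurisubharmonic, and bounds at unphysical maps propagate to physical ones.
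This gives Theorem~\ref{thm:converse}, which holds for all finite-dimensional channels and adaptive codes.
It is close in spirit to Lami's converse for states.
Our main result, Theorem~\ref{thm:main}, is that the bound is tight beyond second order for the $d$-dimensional depolarizing channel.
For fixed $0<p<1-1/d$ and $0<\eps<1$, the largest PPT-assisted code has size $M^*(n,\eps)$ with
\begin{align}
\log M^*(n,\eps)=n\,Q\Big(p-\sqrt{\tfrac{p(1-p)}{n}}\,\sG^{-1}(\eps)\Big)+O(n^{1/3}\log^6n).
\end{align}
Here $\sG$ is the standard normal distribution function, and $Q$ is defined by an explicit planar obstacle problem.
Most of the work lies in achievability, which needs polynomials with nonnegative coefficients and prescribed growth.
Bergweiler and Eremenko~\cite{be} characterized the possible growth of such polynomials at the exponential scale, whereas here the loss must be $e^{o(\sqrt n)}$.

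Section~\ref{sec:setup} fixes notation and recalls some potential theory.
The coding scenario and the general bound follow in Sec.~\ref{sec:converse}.
Section~\ref{sec:symmetry} uses symmetry to reduce depolarization to one complex variable and states Theorem~\ref{thm:main}.
Section~\ref{sec:obstacle} analyzes the obstacle problem, and Sec.~\ref{sec:depol} completes the proof.
We end by discussing what remains open.

\section{Mathematical Setup}
\label{sec:setup}

\subsection{States and channels}

All systems are finite-dimensional, logarithms are natural, and $h$ is the binary entropy.
We write $\Phi$ for a maximally entangled state, $\cI$ for the identity channel, $T$ for the transpose, and $\Gamma$ for the transpose of all systems held by Bob.
A state $\omega$ is PPT if $\omega^\Gamma\geq0$.
A bipartite channel $\cP$ is a PPT operation if $\Gamma\circ\cP\circ\Gamma$ is also a channel.
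For linear maps, $\cL\leq\cL'$ means that $\cL'-\cL$ is completely positive.
The diamond norm $\|\cL\|_\diamond$ is the supremum of $\|(\cI\otimes\cL)(X)\|_1$ over all operators with $\|X\|_1\leq1$.
The map $\cL$ need not preserve Hermiticity.

The coefficient of $\zeta^k$ in a polynomial $P$ is $[P]_k$.
By Cauchy's estimate,
\begin{align}
\label{eq:cauchy}
|P(\zeta)|\leq(1+|\zeta|)^n\ \text{ on }\ |\zeta|=\tfrac{k}{n-k}
\qquad\Longrightarrow\qquad
|[P]_k|\leq(n+1)\tbinom nk ,
\end{align}
where $k=0$ and $k=n$ are understood as limits.

\subsection{Subharmonic envelopes}

Let $\Theta$ be a Lipschitz function on $\mathbb C$ with a subharmonic minorant.
We call $\Theta$ the obstacle, and its envelope $v$ is the supremum of all such minorants.
We use four standard facts; see~\cite{ransford} for background.
\begin{itemize}
\item[(E1)] The envelope has the Lipschitz constant of $\Theta$, as one sees by translating minorants. It is subharmonic, and by Poisson modification it is harmonic where $v<\Theta$.
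\item[(E2)] Suppose that in some open set $\Theta$ is smooth near each point where $v=\Theta$, with Laplacian at most $K\geq0$. At every point of the set, the mean of $v$ on a circle of radius $s$ then exceeds the central value by at most $Ks^2/4+o(s^2)$. Hence $0\leq\Delta v\leq K$ there, and $\nabla v$ is locally H\"older continuous, with bounds controlled by $K$ and $\sup|v|$.
\item[(E3)] If $j$ is harmonic on a closed square, $j\leq\Theta$ on the square, and $j\leq v$ on its boundary, then $j\leq v$ on the square. Indeed, replacing $v$ by $\max(v,j)$ on the square gives a subharmonic minorant.
\item[(E4)] Let $\iota$ be the reflection in the boundary of a half-plane. If $\Theta\circ\iota\leq\Theta$ on the half-plane, then $v\circ\iota\leq v$ there. Here one replaces $v$ by $\max(v,v\circ\iota)$ on the half-plane, as in the polarization method~\cite{bt}.
\end{itemize}
We also need H\"ormander's theorem~\cite[Theorem 4.4.2]{hormander}.
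If $\Psi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-2\Psi}<\infty$, then the equation $\bar\partial s=g$ has a solution with
\begin{align}
\label{eq:hormander}
\int|s|^2e^{-2\Psi}(1+|\zeta|^2)^{-2}\leq\int|g|^2e^{-2\Psi}.
\end{align}

\section{Converse bound}
\label{sec:converse}

\subsection{Coding scenario}

An \emph{adaptive} PPT-assisted code for $n$ uses of a channel $\cN$ from $A$ to $B$ starts from a PPT state $\omega$ of Alice's systems $AA'$ and Bob's system $B'$.
In round $i$, Alice sends $A$ through the channel, and a PPT operation $\cP_i$ acts on everything the two parties hold.
For $i<n$ this prepares the next input, and $\cP_n$ outputs an $M$-dimensional system to each party.
With arbitrary linear maps in place of the channel uses, put
\begin{align}
F(\cL_1\otimes\dots\otimes\cL_n)=\tr[\Phi\,\cP_n\circ\cL_n\circ\dots\circ\cP_1\circ\cL_1(\omega)],
\end{align}
and extend $F$ linearly to all maps from $A^n$ to $B^n$.
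We have an $(M,\eps)$ code if $F(\cN^{\otimes n})\geq1-\eps$.
The codes of~\cite{renes} are the case $n=1$.
Applied to $\cN^{\otimes n}$ they are the \emph{parallel} codes, which form a subclass of the adaptive codes.

\subsection{Fidelity as a polynomial}

For two finite lists $X=(X_i)$ and $Y=(Y_i)$ of operators from $A$ to $B$, let $\cL_{XY}(\cdot)=\sum_iX_i(\cdot)Y_i^*$.
Every linear map has this form.
Define
\begin{align}
\nu(\cL)=\|T\circ\cL\|_\diamond,\qquad
\mu(\cL)=\min\Big\{\nu(\cL),\ \inf_{\cL=\cL_{XY}}\sqrt{\nu(\cL_{XX})\,\nu(\cL_{YY})}\Big\}.
\end{align}
The first quantity is the transposition bound of Holevo and Werner~\cite{hw}.
The second also takes positivity of the fidelity into account.

\begin{lemma}
\label{lem:F}
The functional $F$ is nonnegative on completely positive maps and at most one on tensor products of channels.
For every linear map $\cL$,
\begin{align}
|F(\cL^{\otimes n})|\leq\min\big\{\|\cL\|_\diamond^n,\ \mu(\cL)^n/M\big\}.
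\end{align}
\end{lemma}

\begin{proof}
Channels do not increase the trace norm.
This gives the bound on products of channels and the bound $\|\cL\|_\diamond^n$.
Next transpose Bob's systems at every stage.
Then $\omega$ remains a state, each $\cP_i$ remains a channel, $\cL$ becomes $T\circ\cL$, and $\Phi$ becomes an operator of norm $1/M$.
Hence $|F(\cL^{\otimes n})|\leq\nu(\cL)^n/M$.

Finally purify $\omega$ and dilate each $\cP_i$ to an isometry.
Inserting one operator from $A$ to $B$ in each round gives an output vector that is multilinear in these operators.
It extends to a linear function $\psi(X)$ of operators $X$ from $A^n$ to $B^n$, and $F$ takes the value $\langle\psi(Y),\Phi\,\psi(X)\rangle$ on the map $X(\cdot)Y^*$.
Thus $F$ is nonnegative on completely positive maps.
By Cauchy--Schwarz, $|F(\cL_{XY}^{\otimes n})|^2\leq F(\cL_{XX}^{\otimes n})F(\cL_{YY}^{\otimes n})$, which gives the bound by $\mu$.
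\end{proof}

\subsection{Subharmonic converse bound}

On the complex vector space of linear maps from $A$ to $B$, define
\begin{align}
\Theta_R(\cL)&=\min\{\log\|\cL\|_\diamond,\ \log\mu(\cL)-R\},\\
E_R(\cL)&=\sup\{u(\cL):u\text{ plurisubharmonic},\ u\leq\Theta_R\}.
\end{align}
Neither depends on the blocklength, and $E_R(s\cL)=E_R(\cL)+\log s$ for $s>0$.

\begin{theorem}
\label{thm:converse}
Let $\cN$ be any channel, and suppose that
\begin{align}
\label{eq:domination}
\cN^{\otimes n}\leq\alpha\cK+\cL^{\otimes n},
\end{align}
where $\alpha\geq0$, $\cK$ is a convex combination of tensor products of $n$ channels, and $\cL$ is a linear map.
Then every adaptive PPT-assisted $(M,\eps)$ code for $n$ uses of $\cN$ satisfies
\begin{align}
\label{eq:converse}
1-\eps\leq\alpha+e^{nE_R(\cL)},\qquad R=\tfrac1n\log M .
\end{align}
\end{theorem}

Like the minimax bound, $E_R$ has a dual form.
Poletsky's theorem~\cite{poletsky} states that the largest plurisubharmonic minorant of an upper semicontinuous function is the infimum of that function's boundary averages over holomorphic discs centred at the given point.
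The function $\mu$ is upper semicontinuous, since a small perturbation of $\cL_{XY}$ is obtained by appending small operators to the two lists.
This gives

\begin{corollary}
In Theorem~\ref{thm:converse}, $E_R(\cL)=\inf\frac1{2\pi}\int_0^{2\pi}\Theta_R(\cL(e^{i\theta}))\,d\theta$.
The infimum is over families $\cL(z)$ that are holomorphic near $|z|\leq1$ and satisfy $\cL(0)=\cL$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The function $\cL\mapsto F(\cL^{\otimes n})$ is a polynomial, so $\frac1n\log|F(\cL^{\otimes n})|$ is plurisubharmonic or identically $-\infty$.
By Lemma~\ref{lem:F} it lies below $\Theta_R$, and hence below $E_R$.
Now apply $F$ to~\eqref{eq:domination} and use the first two statements of the lemma.
\end{proof}

Let us recover the minimax bound $f(\cN,\eps)\leq1/M$ of~\cite[Theorem 1]{renes}.
By~\cite[Proposition 2]{renes}, $f(\cN,\eps)$ is the maximum of $s(1-\eps)-t$ over $s,t\geq0$ such that $s\cN\leq\cM+\cR$.
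Here $\cR$ is completely positive with $\cR^*(\id)\leq t\id$, while $\cM$ and $T\circ\cM$ are completely positive and trace nonincreasing.
Then $\cR\leq t\cK$ for some channel $\cK$, and $\nu(\cM)\leq1$.
For $s>0$, apply Theorem~\ref{thm:converse} with $n=1$, $\alpha=t/s$ and $\cL=\cM/s$.
The crude estimate $E_R\leq\log\nu-R$ already gives $s(1-\eps)-t\leq1/M$.

\section{Channel symmetry}
\label{sec:symmetry}

Fix $d\geq2$, and put $b=d-1$ and $p_*=b/d$.
The depolarizing channel is $\cD_p=(1-p)\cI+p\cE$, where $\cE(X)=(d\,\tr[X]\id-X)/(d^2-1)$.
Its Choi state is isotropic with fidelity $1-p$.
It is proportional to a member of the complex line of covariant maps $\cL_\zeta=\cI+\zeta\cE$, namely $\cD_p=\cL_r/(1+r)$ with $r=p/(1-p)$.
In terms of the channels $\cW_\pm(X)=(\tr[X]\id\pm X^T)/(d\pm1)$,
\begin{align}
\label{eq:werner}
T\circ\cL_\zeta=\tfrac12(\zeta+b+2)\,\cW_++\tfrac12(\zeta-b)\,\cW_- .
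\end{align}
So $\cD_p$ is PPT for $p\geq p_*$, and we assume $0<p<p_*$, that is, $0<r<b$.
Define
\begin{align}
\nu(\zeta)=\tfrac12\big(|\zeta-b|+|\zeta+b+2|\big),\qquad
\mu(\zeta)=\min\{\nu(\zeta),\nu(|\zeta|)\}.
\end{align}
Both functions are 1-Lipschitz and at least $\max(d,|1+\zeta|)$.
Moreover $\nu(|\zeta|)=1+\max(|\zeta|,b)$, so $\mu=d$ on the disc $|\zeta|\leq b$.
For $R\geq0$, let $v_R$ be the subharmonic envelope on $\mathbb C$ of
\begin{align}
\label{eq:obstacle}
\Theta(\zeta)=\min\{\log(1+|\zeta|),\ \log\mu(\zeta)-R\}.
\end{align}
It satisfies
\begin{align}
\label{eq:lower}
v_R(\zeta)\geq\log|1+\zeta|-R .
\end{align}
As a function of $R$, the envelope is nonincreasing, 1-Lipschitz and concave, because the obstacle is.

Clearly $\|\cL_\zeta\|_\diamond\leq1+|\zeta|$, and $\nu(\cL_\zeta)\leq\nu(\zeta)$ by~\eqref{eq:werner}.
Multiplying the Kraus operators of $\cE$ by $\sqrt\zeta$ in one list and by its conjugate in the other gives $\cL_\zeta=\cL_{XY}$ with $\cL_{XX}=\cL_{YY}=\cL_{|\zeta|}$.
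Therefore $\mu(\cL_\zeta)\leq\mu(\zeta)$, and
\begin{align}
\label{eq:restriction}
E_R(\cL_\zeta)\leq v_R(\zeta).
\end{align}
The relevant rate is the largest one at which the envelope still touches the first obstacle at the actual channel:
\begin{align}
\label{eq:Q}
Q(p)=\max\big\{R\geq0:\ v_R(r)=\log(1+r)\big\},\qquad r=\frac p{1-p}.
\end{align}

\begin{theorem}
\label{thm:main}
Fix $d\geq2$, $0<p<1-1/d$ and $0<\eps<1$.
Let $M^*(n,\eps)$ be the largest size of a PPT-assisted code with error $\eps$ for $n$ uses of $\cD_p$, among either parallel or adaptive codes.
Then
\begin{align}
\label{eq:main}
\log M^*(n,\eps)=nQ(p_{n,\eps})+O(n^{1/3}\log^6n),\qquad
p_{n,\eps}=p-\sqrt{\tfrac{p(1-p)}n}\,\sG^{-1}(\eps).
\end{align}
The function $Q$ has finite and strictly negative one-sided derivatives $Q'_\pm$ throughout $(0,1-1/d)$, and they agree outside a countable set.
Consequently
\begin{align}
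\label{eq:normal}
\log M^*(n,\eps)=nQ(p)+\sqrt{np(1-p)}\;|Q'_\pm(p)|\;\sG^{-1}(\eps)+o(\sqrt n),
\end{align}
with the right derivative for $\eps\leq\frac12$ and the left derivative for $\eps>\frac12$.
\end{theorem}

Symmetry also turns polynomials into codes.
The next lemma is a form of the linear program of Rains~\cite[Theorem 5.4]{rains}.

\begin{lemma}
\label{lem:code}
Let $P(\zeta)=\sum_kw_k\binom nk\zeta^k$ with $0\leq w_k\leq1$, and suppose that $|P|\leq\nu^n/((n+1)M)$ on $\mathbb C$.
Then some parallel code of size $M$ has fidelity $\sum_kw_k\binom nkp^k(1-p)^{n-k}$ on $\cD_p^{\otimes n}$.
\end{lemma}

\begin{proof}
Alice sends halves of $n$ maximally entangled pairs.
Let $W=\sum_kw_k\Pi_k$, where $\Pi_k$ is the sum of all tensor products of $k$ factors $\id-\Phi$ and $n-k$ factors $\Phi$.
The operator $W^\Gamma$ takes a constant value $\lambda_j$ on the subspace where $j$ pairs are antisymmetric and the others symmetric.
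By~\eqref{eq:werner},
\begin{align}
P(\zeta)=\sum_j\lambda_j\binom nj\Big(\frac{\zeta+b+2}2\Big)^{n-j}\Big(\frac{\zeta-b}2\Big)^j .
\end{align}
Applying~\eqref{eq:cauchy} in the variable $(\zeta-b)/(\zeta+b+2)$ gives $|\lambda_j|\leq1/M$.
By~\cite[Theorem 3.1 and its proof]{rains}, any $0\leq W\leq\id$ with $\|W^\Gamma\|_\infty\leq1/M$ equals $\cP^*(\Phi)$ for a PPT operation $\cP$ with $M$-dimensional outputs.
Use $\cP$ as the decoder.
\end{proof}

\section{The bound as an obstacle problem}
\label{sec:obstacle}

We now describe $v=v_R$ near the positive real axis.
Fix a compact interval $I\subset(0,\log d)$.
Positive constants $c,C$ depend only on $d$ and $I$, and may change from line to line.
From here on we write $\zeta=e^\xi$ with $\xi=x+i\theta$, $|\theta|\leq\pi$, and we abbreviate $v(e^\xi)$ to $v(\xi)$.
Put $\phi(x)=\log(1+e^x)$ and $x_b=\log b$.
The tangent to $\phi$ of slope $p$ is $h(p)+px$.

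\begin{proposition}
\label{prop:structure}
There are constants $x_*$ and $\rho>0$, and points $x_R\in[x_*,x_b-c]$ depending continuously on $R\in I$, with the following properties.
Write $p_R=\phi'(x_R)$ and $\ell(x)=\min(x-x_R,x_b-x)$.
\begin{itemize}
\item[(a)] We have $v(\xi)\leq v(x)$, and $v(x)$ is convex. On the real axis, $v(x)=\phi(x)$ exactly when $x\leq x_R$. For $x\leq x_*$, $v(\xi)=\phi(x)$ for all $\theta$.
\item[(b)] For small $\delta>0$, we have $v(x)-v(\xi)\leq C\delta^3$ whenever $x\leq x_R+\delta$ and $|\theta|\leq\delta$. Also
\begin{align}
\label{eq:cubic}
0\leq v(x)-h(p_R)-p_Rx\leq C(x-x_R)^3,\qquad x_R\leq x\leq x_b .
\end{align}
\item[(c)] Let $\Omega=\{x_R-2\rho\leq x\leq x_b+2\rho,\ |\theta|\leq2\rho\}$. There is a holomorphic function $V$ on the $\rho$-neighbourhood of $\Omega$, bounded by $C$ and real on the real axis, such that on $\Omega$
\begin{align}
\label{eq:Vbounds}
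\re V\leq v,\qquad \re V\leq\phi(x)-c\,\big(|x-x_R|-C\theta^2\big)_+^2 .
\end{align}
At points of $\Omega$ with $x\notin[x_R-\rho,x_b+\rho]$, we have $\re V\leq v-c$.
\item[(d)] For $x_R\leq x\leq x_b$ and $|\theta|\leq2\rho$,
\begin{align}
V(x)=v(x),\qquad c\ell(x)\leq V''(x)\leq C\ell(x),\qquad \re V(\xi)\leq V(x)-c\ell(x)\theta^2 .
\end{align}
\end{itemize}
\end{proposition}

The absence of a quadratic term in~\eqref{eq:cubic} is what makes the converse sharp at order $\sqrt n$.

\begin{proof}
\emph{Step 1: two monotonicity properties.}
On a circle about the origin, $\nu$ is a sum of square roots of affine functions of $\cos\theta$.
Hence $\mu$ is concave in $\cos\theta$.
It is largest at $\theta=0$, so it is nonincreasing in $|\theta|$.
By (E4), applied to lines through the origin, $v$ is even in $\theta$ and nonincreasing in $|\theta|$.
Thus $v(x)$ is the maximum of $v$ on a circle, and it is convex by the three circles theorem.

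Now let $z=s+it=1/(1+\zeta)$ and $u(z)=v+\log|z|$.
Isolated singularities of subharmonic functions that are bounded above are removable, so this transformation is a bijection between subharmonic minorants.
Therefore $u$ is the envelope of the logarithm of
\begin{align}
\min\Big\{|z|+|1-z|,\ \ e^{-R}\,\frac{|1-dz|+|1+dz|}2,\ \ e^{-R}\max\big(d|z|,\,|z|+|1-z|\big)\Big\}.
\end{align}
Each entry is nondecreasing in $|t|$.
By (E4), applied to horizontal lines, so is $u$.

\emph{Step 2: the contact set on the axis.}
Let $\sZ=\{v=\phi\}$.
Consider the radial function that equals $\phi$ for $x\leq x_*$ and follows its tangent afterwards.
It is subharmonic.
Since $\mu\geq\max(d,|\zeta|-1)$, it lies below $\Theta$ for all $R\in I$ once $x_*$ is sufficiently negative.
Hence $\sZ$ contains $\{x\leq x_*\}$.
In particular $v$ is not constant in the disc $|\zeta|<b$, so $v<\log d-R$ there by the maximum principle.
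In that disc $v$ is therefore harmonic off $\sZ$.
By (E2), $\nabla v$ is H\"older continuous on compact subsets of $0<|\zeta|<b$, uniformly in $R$.
It is then jointly continuous in $\zeta$ and $R$, and it equals $\nabla\phi$ on $\sZ$.

Consider the connected region $\{|\zeta|<b,\ |z|<2,\ t>0\}$.
There $u_t\geq0$, and $u_t$ is harmonic off $\sZ$.
On $\sZ$ we have $u_t=t/(|z||1-z|)>t/7$.
So $\min(u_t,t/7)$ is superharmonic, nonnegative and not identically zero, and hence positive.
By Hopf's lemma and compactness of $I$,
\begin{align}
\label{eq:hopf}
u_t\geq ct\qquad(t\geq0)
\end{align}
in a neighbourhood of any fixed compact subinterval of $(1/d,1)$.

On the segment $[1/d,1]$ we have $u=v-\phi\leq0$, and $u(1/d)=-R$ by~\eqref{eq:lower}.
At interior points where $u<0$, harmonicity and~\eqref{eq:hopf} give $u_{ss}=-u_{tt}<0$, locally uniformly.
An interval on which $u<0$ therefore cannot have $u=0$ at both ends.
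It follows that $\sZ$ meets the real $\xi$-axis in a half-line $x\leq x_R$, and $x_R\leq x_b-c$ because $\phi(x_R)\leq\log d-R$.
The function $u$ is concave on the segment, with zero derivative at the point corresponding to $x_R$.
Consequently
\begin{align}
\label{eq:quadratic}
\phi(x)-v(x)\geq c(x-x_R)^2\quad(x_R\leq x\leq x_b),\qquad
\kappa_0:=v'(x_b-)\leq p_*-c .
\end{align}
The second inequality uses $u_s(1/d+)\geq R$.
For $x\geq x_b$ we have $v(x)=\phi(x)-R$, so $v'(x_b+)=p_*$.
The first inequality gives $c(x_R-x_{R'})^2\leq|R-R'|$.
This proves (a) and the continuity of $x_R$.

\emph{Step 3: the contact set contains a wedge.}
Let $x_*\leq x_0<x_R$.
Take the square centred at $x_0$ with half-side $\varrho=\min(\varrho_0,(x_R-x_0)/2)$, where $\varrho_0$ is a small constant.
On this square $u(\re z)=0$.
Integrating~\eqref{eq:hopf} and using $v=u+\log|1+\zeta|$ gives
\begin{align}
v\geq\phi(x)-\big(\tfrac12\phi''(x_0)-2c_0\big)\theta^2
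\end{align}
for a small constant $c_0>0$.
The harmonic function
\begin{align}
j=\phi(x_0)+\phi'(x_0)(x-x_0)+\big(\tfrac12\phi''(x_0)-c_0\big)\big[(x-x_0)^2-(\theta-\theta_0)^2\big]
\end{align}
lies below $\phi=\Theta$ on the square, and $v-j\geq\frac12c_0|\xi-x_0|^2-C\varrho|\theta_0|$.
For $|\theta_0|\leq c\varrho$ this is nonnegative on the boundary, and (E3) gives $x_0+i\theta_0\in\sZ$.
Thus $\sZ$ contains the wedge $\{x_*\leq x\leq x_R,\ |\theta|\leq c(x_R-x)\}$.

\emph{Step 4: continuation past $x_R$.}
We use Schwarz reflection, as Lewy and Stampacchia~\cite{ls} did for planar free boundaries.
Near $x_R$ define
\begin{align}
a=v_x-iv_\theta,\qquad \tau=\xi-\log\frac a{1-a}.
\end{align}
The function $\tau$ is continuous, holomorphic off $\sZ$, and equal to $i\theta$ on $\sZ$.
With $w=u_s-iu_t$ we have $a=(1-z)(1-zw)$, and so
\begin{align}
e^\tau=1+\frac w{1-zw},\qquad \im e^\tau=\frac{-u_t+|w|^2t}{|1-zw|^2}.
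\end{align}
Now $w$ vanishes at $x_R$, and $t$ has the sign opposite to $\theta$.
On a small disc $D$ about $x_R$, of radius independent of $R$, \eqref{eq:hopf} therefore gives $\im\tau\geq c\theta$ for $\theta\geq0$.
The bound $u_{ss}\leq-c$ gives $\tau(x)\geq c(x-x_R)$ for $x\geq x_R$.

The curve $\tau(\partial D)$ thus crosses the real axis only twice.
It crosses upwards at a positive point.
It crosses downwards at $0$, where it runs along the imaginary axis by Step 3.
At points of $\partial D$ outside the wedge, $|\tau|\geq\rho_1$ for a constant $\rho_1>0$.
So the winding number of the curve is one on the open right half of the disc $|\tau|<\rho_1$, and zero on the open left half.
Preimages of such points lie off $\sZ$, where $\tau$ is holomorphic.
By the argument principle, each point of the right half has exactly one preimage $\xi(\tau)$ in $D$, which depends holomorphically on $\tau$, and points of the left half have none.

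Let $\tau$ approach the imaginary diameter.
Every limit point of $\xi(\tau)$ lies in $\sZ$, since otherwise the open mapping theorem would produce preimages of the left half.
Hence the imaginary part of $\lambda(\tau)=\xi(\tau)-\tau$ tends to zero, and $\lambda$ extends by reflection to a bounded holomorphic function on $|\tau|<\rho_1$.
It is real on both axes, hence even, and $\lambda(0)=x_R$.
Thus $\xi(\tau)=x_R+\tau+O(\tau^2)$ is invertible on a disc of uniform size.
It maps the imaginary axis to the curve
\begin{align}
\gamma:\quad x=\lambda(i\theta)=x_R+O(\theta^2),
\end{align}
which lies in $\sZ$.
To the right of $\gamma$ we have $a=e^\lambda/(1+e^\lambda)$.
This formula continues $a$ holomorphically to a uniform disc about $x_R$.
Let $V$ be its primitive with $V(x_R)=\phi(x_R)$.
Then $\re V=v$ to the right of $\gamma$, and $V'(x_R)=p_R$, $V''(x_R)=0$.

Near $x_R$, every point to the left of $\gamma$ lies in $\sZ$.
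To see this, note that by the count of preimages $\tau$ is purely imaginary at such points.
If one of them were off $\sZ$, then $\tau$ would be a constant $i\theta_0$, with $|\theta_0|<\rho_1$, on its component of $D\setminus\sZ$.
The boundary of this bounded open set would lie in $\sZ$, and hence in the line $\theta=\theta_0$, which is impossible.

The function $\phi-\re V$ vanishes on $\gamma$ together with its gradient, and its second $x$-derivative is at least $c$ near $x_R$.
So it is at least $c(x-\lambda(i\theta))^2$ there.
This gives the inequalities of (c) near $x_R$, for small $\rho$.
For the first claim of (b), a point off $\sZ$ in the stated range lies to the right of $\gamma$, so $x\geq x_R-C\delta^2$.
There both $v(\xi)$ and $v(x)$ equal $h(p_R)+p_Rx+O(\delta^3)$.
Equation~\eqref{eq:cubic} follows from convexity and $V''(x_R)=0$.

\emph{Step 5: continuation past $x_b$.}
Near $\zeta=b$ the function $\nu$ decreases with $\cos\theta$, so $\mu(\zeta)=\nu(|\zeta|)$ and $\Theta$ is radial.
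Since $u(z)\geq u(\re z)$ and $u$ is Lipschitz, we have $v(\xi)\geq v(x)-C_0\theta^2$ there, for a constant $C_0$.
Put $y=x-x_b$, $\kappa=(p_*+\kappa_0)/2$ and $\kappa'=(p_*-\kappa_0)/2$.
By~\eqref{eq:quadratic}, $\kappa'\geq c$, and by convexity $v(x)\geq v(x_b)+\kappa y+\kappa'|y|$.

On a square about $x_b$ of small half-side $\varrho\leq\kappa'/(4C_0)$, consider
\begin{align}
j=v(x_b)+\kappa y+2C_0\big[y^2-(\theta-\theta_0)^2\big].
\end{align}
Then $j\leq v(x)\leq\Theta$, and $v-j\geq\frac12\kappa'|y|+C_0(\frac12\theta^2-6\theta_0^2)$.
For $|\theta_0|\leq\varrho/4$ this is positive on the boundary of the square.
Applying (E3) and evaluating at $\theta=\theta_0$ gives
\begin{align}
\label{eq:arc}
v(\xi)\geq v(x_b)+\kappa y,\qquad |y|\leq\varrho,\quad|\theta|\leq\varrho/4 .
\end{align}
In particular $v$ is constant on an arc of the circle $x=x_b$.

By (a), $v$ is harmonic on the annulus $x_R<x<x_b$, so $V$ continues along the real segment.
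It continues across the arc by reflection, with $V''(x_b)=0$ and $\re V=v(x_b)+y\,(\kappa_0+O(|\xi-x_b|))$.
Comparison with~\eqref{eq:arc} gives $\re V\leq v-\frac12\kappa'y$ for $y\geq0$ near $x_b$.
The second inequality of~\eqref{eq:Vbounds} for $x\geq x_R$ follows from $\re V\leq v(x)$, \eqref{eq:quadratic}, and $v(x)=\phi(x)-R$ for $x\geq x_b$.
This completes (c).

\emph{Step 6: strict convexity.}
The function $v$ is not radial on the annulus.
If it were, it would be affine in $x$ with slope $p_R>0$, and equal to $\log d-R$ on the whole circle $|\zeta|=b$.
But $\nu=d$ on the segment $[-b-2,b]$, so $v\leq\log d-R+C(\im\zeta)^2$ near $\zeta=-b$.
The mean of $v$ on a circle of small radius $\varrho$ about $-b$ would then be at most $\log d-R-c\varrho+C\varrho^2$.
This contradicts subharmonicity.

So $-v_\theta$ is a positive harmonic function on the rectangle $(x_R,x_b)\times(0,\pi)$.
Comparing it with a Green function of the rectangle gives $-v_\theta\geq c\ell(x)\theta$ for $0\leq\theta\leq1$.
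The constant is uniform by continuity in $R$.
This yields $V''=-v_{\theta\theta}\geq c\ell$ on the real segment, and the last inequality of (d).
Finally $V''\leq C\ell$ because $V''$ vanishes at both ends of the segment.
\end{proof}

\begin{proposition}
\label{prop:Q}
On $(0,p_*)$ the function $Q$ is strictly decreasing and locally Lipschitz, with $p_{Q(p)}=p$ and
\begin{align}
\label{eq:gap}
0<Q(p)<\log d-h(p)-p\log(d-1).
\end{align}
It has one-sided derivatives everywhere, and they agree outside a countable set.
\end{proposition}

\begin{proof}
Let $x=\log r$.
The obstacle gives $Q(p)\leq\log d-\phi(x)<\log d$.
Theorem~\ref{thm:converse} with $\alpha=0$, together with~\eqref{eq:restriction}, gives $1-\eps\leq e^{n[v_R(x)-\phi(x)]}$, so no rate above $Q(p)$ is achievable.
Isotropic states of fidelity above $1/d$ are distillable~\cite{hh}, so $Q(p)>0$.
Proposition~\ref{prop:structure} now applies and shows that $Q(p)\geq R$ if and only if $p\leq p_R$.
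Continuity of $p_R$ gives $p_{Q(p)}=p$ and strict monotonicity.
At $R=Q(p)$, strict convexity gives $\log d-R=v(x_b)>h(p)+px_b$, which is~\eqref{eq:gap}.

For the Lipschitz property, return to the variable $\zeta$.
Let $R=Q(p)$ and $0<s<1$.
The function $\log\big(e^{v_R((1-s)\zeta)}+s|\zeta|\big)$ is subharmonic.
It is at most $\log(1+|\zeta|)$, with equality at $\zeta=r/(1-s)$.
It is also at most $\log\mu-R+Cs$, because $\mu$ is 1-Lipschitz and $|\zeta|\leq2\mu$.
So replacing $r$ by $r/(1-s)$ lowers $Q$ by at most $Cs$.

Next take $p_1<p_2$ in a compact interval, with $\Delta=p_2-p_1$ small.
For $0\leq s\leq1$ let $\bar p=sp_1+(1-s)p_2$ and $R=sQ(p_1)+(1-s)Q(p_2)$, so that $p_1\leq p_R\leq p_2$.
Evaluate $v_R\geq sv_{Q(p_1)}+(1-s)v_{Q(p_2)}$ at $x=x_R+\Delta^{2/3}$.
Bound the left side by~\eqref{eq:cubic}, and bound each $v_{Q(p_i)}(x)$ from below by its tangent $h(p_i)+p_ix$.
Since $h'(p_R)=-x_R$, this gives $(\bar p-p_R)\Delta^{2/3}\leq C\Delta^2$.
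By the Lipschitz property,
\begin{align}
Q(\bar p)\geq sQ(p_1)+(1-s)Q(p_2)-C\Delta^{4/3}.
\end{align}
The bounded quotients $J(\Delta)=(Q(p+\Delta)-Q(p))/\Delta$ therefore satisfy $J(\Delta')\geq J(\Delta)-C\Delta^{1/3}$ for $\Delta/2\leq\Delta'\leq\Delta$.
Summing a geometric series extends this to all $0<\Delta'\leq\Delta$, so $J$ has a limit at zero.
The left derivative is treated in the same way.
Finally, the points at which a real function has two different one-sided derivatives always form a countable set.
\end{proof}

\section{Depolarization}
\label{sec:depol}

We now prove Theorem~\ref{thm:main}.
Choose $I$ with $Q(p)$ in its interior, let $n$ be large, and put
\begin{align}
\delta=n^{-1/3},\qquad\sigma=n^{1/3}\log^2n,\qquad L=2\sigma^2\delta,\qquad q=\lceil\log n\rceil,\qquad m=\lceil L\log^2n\rceil .
\end{align}
Note that $m=O(n^{1/3}\log^6n)$ and $qL=o(m)$.
Let $N$ be a binomial random variable with parameters $n$ and $p$.

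\subsection{Converse}

Put $p'=p_{n,\eps}-2n^{-2/3}\log n$, $k_0=np'+n^{1/3}\log n$ and $x=\log r$.
Expand $\cD_p^{\otimes n}$ according to the number $k$ of factors $\cE$.
For $k>k_0$ we have $r^k\leq e^{-k_0\delta}(re^\delta)^k$, so
\begin{align}
\cD_p^{\otimes n}\leq\Pr[N\leq k_0]\,\cK+e^{-n\phi(x)-k_0\delta}\,\cL_{re^\delta}^{\otimes n},
\end{align}
where $\cK$ is a mixture of products of $\cI$ and $\cE$.

Suppose that an adaptive $(M,\eps)$ code has rate $R\geq Q(p')$.
The point $x_{Q(p')}$ is within $O(n^{-1/2})$ of $x$, so~\eqref{eq:cubic} gives
\begin{align}
v_R(x+\delta)\leq h(p')+p'(x+\delta)+C\delta^3\leq\phi(x)+p'\delta+C/n .
\end{align}
Theorem~\ref{thm:converse} and~\eqref{eq:restriction} now give $1-\eps\leq\Pr[N\leq k_0]+C/n$.
But $k_0=np_{n,\eps}-n^{1/3}\log n$.
By the Berry--Esseen theorem, $\Pr[N\leq k_0]$ falls below $1-\eps$ by a positive multiple of $n^{-1/6}\log n$, a contradiction.
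Since $Q$ is Lipschitz,
\begin{align}
\label{eq:upper}
\log M<nQ(p')\leq nQ(p_{n,\eps})+O(n^{1/3}\log n).
\end{align}

\subsection{Achievability}

The polynomials are first written down near the positive axis and then made global by the following lemma.

\begin{lemma}
\label{lem:dbar}
Let $\Psi=(n-m')v+m'\phi$ with $0\leq m'\leq n$.
Let $g$ be a smooth function supported in a fixed disc, with $g(\bar\zeta)=\overline{g(\zeta)}$ and $|\bar\partial g|\leq\eta e^\Psi$.
Then a real polynomial $P$ of degree at most $n$ satisfies $|P-g|\leq n^C\eta e^\Psi$ on $\mathbb C$.
\end{lemma}

\begin{proof}
Solve $\bar\partial s=\bar\partial g$ as in~\eqref{eq:hormander} and put $P=g-s$, an entire function.
By~\eqref{eq:obstacle} and~\eqref{eq:lower}, $\Psi=n\log|\zeta|-(n-m')R+O(1)$ for $|\zeta|\geq n$.
Finiteness of the integral in~\eqref{eq:hormander} therefore forces $P$ to be a polynomial of degree at most $n$.
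On a disc $D$ of radius $1/n$ the function $\Psi$ varies by $O(1)$.
By the Cauchy--Pompeiu formula, the value of $|s|$ at the centre is at most $Cn\|s\|_{L^2(D)}+Cn^{-1}\sup_D|\bar\partial g|$.
This proves the bound for $|\zeta|\leq n$, and the maximum principle for $P/\zeta^n$ extends it to $|\zeta|\geq n$.
Averaging $P(\zeta)$ with $\overline{P(\bar\zeta)}$ makes the coefficients real.
\end{proof}

\begin{proposition}
\label{prop:poly}
For $R\in I$ and large $n$, uniformly in $R$, there is a real polynomial $P$ of degree at most $n$ such that
\begin{align}
0\leq[P]_k\leq\tbinom nk\ \text{ for all }k,\qquad
[P]_k\geq\big(1-\tfrac2n\big)\tbinom nk\ \text{ for }k\leq np_R-2L,
\end{align}
and $|P|\leq e^{-nR+Cm}\nu^n$ on $\mathbb C$.
\end{proposition}

\begin{proof}
We first build a polynomial $P_1$ whose coefficients are correct up to small errors of unknown sign.
We then build a second polynomial that outweighs these errors.
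Write $\eta$ for any quantity of the form $e^{-c\log^4n}$, so that powers of $n$ are absorbed into it.
The errors are measured against
\begin{align}
e_k=\inf_xe^{nv(x)-kx}.
\end{align}
We always have $e_k\leq(n+1)\binom nk$.
For $k\leq np_R$ the infimum may be restricted to $x\leq x_R$, so $e_k\geq\binom nk$.
For $k\geq np_R$ it may be restricted to $x\geq x_R$.
For $k\geq np_*$ we have $e_k\leq(n+1)e^{-nR}\binom nk$.

\emph{Step 1: a smoothed threshold.}
Let $\beta_k=\sG((np_R-L-k)/\sigma)$ and
\begin{align}
g_1=\sum_k\beta_k\binom nk\zeta^k
=\frac1{2\pi i}\int e^{s(np_R-L)+\sigma^2s^2/2}\,(1+e^{\xi-s})^n\,\frac{ds}s ,
\end{align}
where the integral runs over any vertical line with $\re s>0$.
Suppose $x_*-1\leq x\leq x_R+2\delta$.
Put $y=(x-x_R)_+$ and take $s=y+1/n+it$.
By convexity $p_Ry+\phi(x-y)\leq v(x)$, and $-Ly+\sigma^2y^2/2\leq-\sigma^2\delta y$.
In modulus, the integrand also carries the factor $\exp(-\sigma^2t^2/2-cn\operatorname{dist}(\theta-t,2\pi\mathbb Z)^2)$.
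Treating $|t|\geq|\theta|/2$ and $|t|<|\theta|/2$ separately, we obtain
\begin{align}
\label{eq:g1}
|g_1|\leq Cn\exp\big(nv(x)-\sigma^2\delta y-\sigma^2\theta^2/16\big).
\end{align}

Choose a smooth cutoff $\chi_1$, even in $\theta$ and with gradient $O(1/\delta)$, such that
\begin{align*}
\chi_1=1&\quad\text{on}\quad\{x\leq x_*-1\}\cup\{x\leq x_R+\delta,\ |\theta|\leq\delta\},\\
\chi_1=0&\quad\text{outside}\quad\{x\leq x_*\}\cup\{x\leq x_R+2\delta,\ |\theta|\leq2\delta\}.
\end{align*}
On its support $nv(x)\leq nv(\xi)+C$, by Proposition~\ref{prop:structure}(a) and (b).
Since $\sigma^2\delta^2=\log^4n$, \eqref{eq:g1} gives $|\bar\partial(\chi_1g_1)|\leq\eta e^{nv}$.
Lemma~\ref{lem:dbar} provides $P_1$ with $|P_1-\chi_1g_1|\leq\eta e^{nv}$.
In particular $|P_1|\leq Cne^{nv}\leq Cne^{-nR}\nu^n$.

On circles with $x\leq x_R$, \eqref{eq:g1} shows that $|P_1-g_1|\leq\eta e^{n\phi}$.
On circles with $x\geq x_R+2\delta$ we have $|P_1|\leq\eta e^{nv(x)}$.
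For $k\geq np_R$, \eqref{eq:cubic} shows that restricting the infimum in $e_k$ to the latter circles changes it by a bounded factor.
Cauchy's estimate now gives
\begin{align}
\label{eq:P1}
\big|[P_1]_k-\beta_k\tbinom nk\big|\leq\eta\tbinom nk\quad(k\leq np_R),\qquad
|[P_1]_k|\leq\eta e_k\quad(k\geq np_R).
\end{align}

\emph{Step 2: positive coefficients from the annulus.}
The saddle points of $e^{nV}$ degenerate at $x_R$ and $x_b$, so we regularize them with $S(z)=\sinh(z)/z$.
For real $y$, $(\log S)''(y)$ is comparable to $(1+|y|)^{-2}$.
Also $(\log S)'''(y+it)=O((1+|y|)^{-3})$ for $|t|\leq(1+|y|)/2$.
The inequalities $y^2/\sinh^2y\leq3/(3+y^2)$ and $\sin^2t\leq3t^2/(3+t^2)$ give
\begin{align}
\label{eq:sinh}
\frac{|S(y+it)|^2}{S(y)^2}=\frac{y^2+(y^2/\sinh^2y)\sin^2t}{y^2+t^2}\leq\Big(1+\frac{t^2}{3+y^2}\Big)^{-1}.
\end{align}
On $\Omega$ define
\begin{align}
g=e^{(n-m)V}(1+e^\xi)^mH,\qquad
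H=\Big[S\big(L(\xi-x_R)\big)\,S\big(L(\xi-x_b)\big)\,e^{L(\xi-x_b)}\Big]^q .
\end{align}
Then $|H|\leq e^{3qL|x-x_R|}$, and $H(x)\geq n^{-q}$ on $[x_R,x_b]$.
Let $\chi$ be a smooth cutoff, even in $\theta$, supported in $\Omega$ and with bounded gradient, that equals one on $\{x_R-\rho\leq x\leq x_b+\rho,\ |\theta|\leq\rho\}$.
Put $\Psi=(n-m)v+m\phi$, so that $\Psi\geq nv$.

Wherever $\nabla\chi\neq0$, either $\re V\leq v-c$ or $\log|1+e^\xi|\leq\phi-c$.
Since $qL=o(m)$, this gives $|\bar\partial(\chi g)|\leq e^{\Psi-cm}$.
Lemma~\ref{lem:dbar} provides $P_2$ with $|P_2-\chi g|\leq e^{\Psi-cm}$.
It satisfies
\begin{align}
\label{eq:P2size}
|P_2|\leq e^{\Psi+CqL},\qquad |P_2|\leq Ce^{n\phi}.
\end{align}
For the second bound, \eqref{eq:Vbounds} gives
\begin{align}
\log|g|-n\phi\leq-cn\big(|x-x_R|-C\theta^2\big)_+^2-cm\theta^2+3qL|x-x_R| ,
\end{align}
which is bounded above because $qL=o(m)$ and $(qL)^2=o(n)$.

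Fix $x\in[x_R,x_b]$.
Let $k(x)=(\log g)'(x)$, $\Sigma^2=(\log g)''(x)$ and $\ell'=\ell(x)+1/L$.
By Proposition~\ref{prop:structure}(d), $\Sigma^2$ is comparable to $n\ell+m+q/\ell'^2$.
Hence $cq^{1/3}n^{2/3}\leq\Sigma^2\leq Cn$ and $\ell'\Sigma\geq c\sqrt q$.
For $|\theta|\leq c\ell'$ we have $|(\log g)'''|\leq C(n+q/\ell'^3)\leq C\Sigma^3/\sqrt q$.
Consider
\begin{align}
\varphi(t)=\frac{(\chi g)(x+it/\Sigma)}{g(x)}\,e^{-ik(x)t/\Sigma},
\end{align}
extended by zero for $|t|>2\rho\Sigma$.
By Taylor's theorem, $\varphi(t)=\exp(-t^2/2+O(|t|^3/\sqrt q))$ for $|t|\leq c\sqrt q$.
For all $t$, part (d) and~\eqref{eq:sinh} give, with $\theta=t/\Sigma$,
\begin{align}
|\varphi(t)|\leq e^{-c(n\ell+m)\theta^2}\big(1+c\theta^2/\ell'^2\big)^{-q/2}\leq(1+ct^2)^{-1}.
\end{align}
Consequently, uniformly in $x$ and $R$,
\begin{align}
\label{eq:clt}
\int\big|\varphi(t)-e^{-t^2/2}\big|\,\big(1+|t|^{-1}\big)\,dt\to0 .
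\end{align}

Now compute the coefficients of $P_2$ on the circle of radius $e^x$.
There $P_2$ differs from $\chi g$ by at most $e^{-cm}g(x)$.
Fourier inversion and~\eqref{eq:clt} give, uniformly in $k$,
\begin{align}
\label{eq:local}
\frac{[P_2]_k\,e^{kx}}{g(x)}=\frac{e^{-(k-k(x))^2/(2\Sigma^2)}+o(1)}{\sqrt{2\pi}\,\Sigma}.
\end{align}
A sum of $e^{-ikt/\Sigma}$ over consecutive $k$ is $O(\Sigma/|t|)$ for $|t|\leq\pi\Sigma$, and the Gaussian tail beyond this range is negligible.
So~\eqref{eq:clt} also shows that the errors in~\eqref{eq:local}, summed over any interval $J\subset[0,n]$, total $o(1)$.
In particular
\begin{align}
\label{eq:interval}
\sum_{k\in J}[P_2]_k\,e^{kx}\geq-o(1)\,g(x).
\end{align}
At $x=x_R$ we have $k(x_R)=np_R+O(q)$ and $\Sigma\geq c\sqrt qL$.
Put $k_b=k(x_b)$, which exceeds $np_R+cn$ by part (d).
Every integer in $[np_R-2L,k_b]$ is within $o(\Sigma)$ of $k(x)$ for some $x$, and for $k\leq np_R$ we may take $x=x_R$.
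Since $g(x)\geq n^{-q}e^{nv(x)}$, \eqref{eq:local} yields
\begin{align}
\label{eq:P2pos}
[P_2]_k\geq n^{-q-1}e^{nv(x)-kx}\geq n^{-q-1}e_k,\qquad np_R-2L\leq k\leq k_b .
\end{align}

\emph{Step 3: the remaining coefficients.}
The indices between $k_b$ and $np_*$ correspond to the corner of $v$ at $x_b$.
We reach them by taking partial sums.
In the variable $\zeta$, put $\Lambda=e^{m-(n-m)R}$ and
\begin{align}
P_0(\zeta)=P_2(b)\Big(\frac{1+\zeta}d\Big)^n,\qquad
P_3(\zeta)=\frac{P_2(\zeta)-P_0(\zeta)}{1-\zeta/b}+\Lambda(1+\zeta)^n .
\end{align}
The numerator vanishes at $b$, so $P_3$ is a real polynomial of degree at most $n$.
By~\eqref{eq:P2size} and $\phi\leq\log\nu+C$, the numerator is bounded by $e^{-nR+Cm}\nu^n$.
Using the maximum principle on $|\zeta-b|\leq1/n$, we get $|P_3|\leq e^{-nR+Cm}\nu^n$.
The coefficients satisfy
\begin{align}
\label{eq:P3}
[P_3]_k-\Lambda\tbinom nk=\sum_{j\leq k}[P_2-P_0]_j\,b^{j-k}=-\sum_{j>k}[P_2-P_0]_j\,b^{j-k}.
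\end{align}
By~\eqref{eq:P2size}, $|P_2|\leq e^{-m/2}\Lambda(1+|\zeta|)^n$ for $|\zeta|\geq b$.
Hence $|[P_0]_j|\leq e^{-m/2}\Lambda\binom nj$ for all $j$.
By~\eqref{eq:cauchy}, $|[P_2]_j|\leq(n+1)e^{-m/2}\Lambda\binom nj$ for $j\geq np_*$, and $|[P_2]_j|\leq Cn\binom nj$ for all $j$.
The sequence $\binom njb^j$ is nondecreasing for $j\leq np_*$ and nonincreasing for $j\geq np_*$.
We claim that
\begin{align}
\label{eq:P3bounds}
|[P_3]_k|\leq n^3\tbinom nk\quad\text{for all }k,\qquad
[P_3]_k\geq n^{-q-1}e_k\quad\text{for }k\geq np_R-L .
\end{align}

If $k\geq np_*$, the last sum in~\eqref{eq:P3} is at most $\frac12\Lambda\binom nk$ in modulus, and both claims follow.
If $k\leq np_*$, the first sum gives the upper bound.
It also gives
\begin{align}
[P_3]_k\geq b^{-k}\sum_{j\leq k}[P_2]_j\,b^j ,
\end{align}
since $\Lambda\binom nk$ outweighs the contribution of $P_0$.
By Cauchy's estimate at radius $e^{x_R}$, the terms with $j<np_R-2L$ sum in modulus to at most $Ce^{n\phi(x_R)+(x_b-x_R)(np_R-2L)}$.
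By~\eqref{eq:P2pos} with $x=x_R$, the single term $j=\lceil np_R-L\rceil-1$ is larger than this, because $L$ grows faster than $q\log n$.
All terms with $np_R-2L\leq j\leq k_b$ are positive.
So if $np_R-L\leq k\leq k_b$, then $[P_3]_k\geq[P_2]_k$ and~\eqref{eq:P2pos} applies.
If $k>k_b$, use~\eqref{eq:local} and~\eqref{eq:interval} at $x=x_b$.
The terms with $k_b-\Sigma\leq j\leq k_b$ sum to at least $cg(x_b)$, and those with $k_b<j\leq k$ sum to at least $-o(1)g(x_b)$.
Thus $[P_3]_k\geq cb^{-k}g(x_b)\geq n^{-q-1}e_k$.
This proves~\eqref{eq:P3bounds}.

\emph{Step 4: conclusion.}
Take $P=(P_1+n^{-5}P_3)/(1+1/n)$.
The growth bound holds for both summands.
The upper bound on $[P]_k$ follows from~\eqref{eq:P1} and~\eqref{eq:P3bounds}.
For $k\leq np_R-L$ we have $\beta_k\geq\frac12$, so $[P]_k>0$.
For $k\leq np_R-2L$ we have $\beta_k\geq1-\eta$, which gives the required lower bound.
For $k\geq np_R-L$,
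\begin{align}
[P_1]_k+n^{-5}[P_3]_k\geq(n^{-q-6}-\eta)\,e_k\geq0,
\end{align}
since $n^{-q-6}=e^{-O(\log^2n)}$ while $\eta=e^{-c\log^4n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:poly} with $R=Q(p_{n,\eps}+3L/n)$, and then Lemma~\ref{lem:code}.
We obtain a parallel code with $\log M\geq nR-Cm=nQ(p_{n,\eps})-O(m)$.
Its fidelity is at least $(1-2/n)\Pr[N\leq np_{n,\eps}+L]$, which exceeds $1-\eps$ for large $n$ by the Berry--Esseen theorem.
Together with~\eqref{eq:upper}, this proves~\eqref{eq:main} for both classes of codes.
Proposition~\ref{prop:Q} then gives~\eqref{eq:normal}, and in particular $Q(p)$ is the capacity.

It remains to show that the derivatives are nonzero.
For $0<s<1$, the channel $\cD_{sp+(1-s)p_*}$ is simulated by using $\cD_p$ with probability $s$ and the PPT operation $\cD_{p_*}$ otherwise.
By the law of large numbers, $Q(sp+(1-s)p_*)\leq sQ(p)$; compare the admixture rule in~\cite{lami}.
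So $Q(p)/(p_*-p)$ is nonincreasing, and $Q'_\pm(p)\leq-Q(p)/(p_*-p)<0$.
\end{proof}

\section{Discussion}

We have extended the minimax converse to a bound that is tight to second order for the depolarizing channel, the example of~\cite{renes} for which the original bound is loose.
The answer keeps the form found there.
For qubits the converse of~\cite{renes} is, up to logarithmic terms, the right side of~\eqref{eq:main} with $\log2-h$ in place of $Q$.
In both cases an optimal strategy tolerates a number of errors up to a sharp threshold.
What changes is the rate that a given threshold permits.
Since our codes begin by distributing Choi states, Theorem~\ref{thm:main} equally describes PPT distillation from $n$ isotropic states.
By twirling, its lower bound holds for every channel with $d$-dimensional input and output and entanglement fidelity $1-p$.

The obstacle problem also shows where the minimax bound loses.
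PPT channels occupy only the ray $\zeta\geq b$.
Using this ray and convexity gives $Q(p)\leq\log d-h(p)-p\log(d-1)$, which is the Rains bound.
The maps $\cL_\zeta$ with $-b-2\leq\zeta<-b$ are not completely positive, but they constrain a code as strongly as $\cL_b$ does.
They prevent the envelope from being radial, and this is why~\eqref{eq:gap} is strict.
The strictness itself is due to Barber and Pirandola~\cite{bp}.

Several questions remain.
We have no closed form for $Q$, and we have not shown that the countable set where $Q'_+\neq Q'_-$ is empty.
The exponent $1/3$ in the remainder comes from the cubic term in~\eqref{eq:cubic}, and we do not know whether it is optimal.
The upper bound applies to codes assisted by two-way classical communication, but our decoders are general PPT operations, so the two-way capacity is not determined.
Finally, positivity of the code was recovered here from monotonicity of the obstacle on circles.
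For less symmetric channels we know of no substitute for this property, and Theorem~\ref{thm:converse} may well fail to be tight.

\end{document}
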